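\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{obs}{Observation}
\newtheorem{con}{Condition}
\newtheorem{lem}{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hM}{\hat{M}}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{D_{KL}}

\title{A Sharp Size Threshold for Markov Blankets\\ of Linear Systems under Changes of Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biehl, Pollock and Kanai showed that the two meanings of ``Markov blanket'' in the free energy principle, sparse coupling and conditional independence, are different, and that the original free energy lemma can fail even when both hold. Their counterexamples refer to fixed coordinates. We determine how far these results extend when the coordinates may be chosen. We consider stable linear systems of dimension $n$ with non-degenerate additive white noise, and allow all linear coordinates in which the four groups of variables receive independent noise. Call a blanket balanced if it leaves equally many internal and external coordinates. We prove that for almost every system a balanced blanket in both senses needs at least $(\sqrt2-1)n$ coordinates, and that every system has one with fewer than $(\sqrt2-1)n+6$. For sparse coupling alone, both statements hold with the constant $1-1/\sqrt2$ instead. In every even dimension $n\ge4$ we also construct systems that are coupled through one sensory and one active coordinate, yet need at least $(n-40)/18$ coordinates for a balanced blanket in both senses. Finally, for almost every system, no blanket in both senses with non-empty interior and exterior obeys the flow equations of the original free energy lemma.
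\end{abstract}

\section*{Overview}

The argument for the free energy principle in \cite{friston2013} begins with an ergodic system that has a Markov blanket. Biehl, Pollock and Kanai \cite{biehl} distinguish two formal versions of this premise. Using four-dimensional linear examples, they show that neither version implies the other, and that the two together do not imply the Free Energy Lemma. The reply \cite{reply} takes the two versions together as the premise of the principle.

As stated in \cite{biehl}, the premise is that a suitable coordinate system \emph{exists}. Each counterexample, however, is examined in just one coordinate system. This makes a difference, because both examples used there to separate the two versions satisfy both of them after a rotation (Section~\ref{sec:coordinates}). Here we ask whether there are counterexamples that no choice of coordinates can remove. The answer depends on the size of the blanket, and we find the critical size. We first introduce the setting, then list our results and relate them to earlier work.

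Throughout, a \emph{system} is an Ornstein--Uhlenbeck process
\begin{equation}\label{eq:langevin}
 \dot x=f(x)+\omega,\qquad f(x)=Mx,\qquad x\in\RR^n .
\end{equation}
The matrix $M$ is stable, meaning that its eigenvalues have negative real part. The noise $\omega$ is Gaussian and white, with a fixed positive definite covariance $2\Gamma$. The ergodic density is $p^*(x)\propto\exp(-\frac12x^\top Ux)$ with $U$ positive definite, and
\begin{equation}\label{eq:MUR}
 M=-(\Gamma+R)U
\end{equation}
for a unique antisymmetric matrix $R$ \cite{kwon}. ``Almost every system'' refers to Lebesgue measure on the stable matrices.

A linear coordinate system $x=(\psi,s,a,\lambda)$ has $n_\psi$ external, $n_s$ sensory, $n_a$ active and $n_\lambda$ internal coordinates. These numbers may be zero. We call the coordinates \emph{admissible} if $\Gamma$ is block diagonal in them, as it is taken to be in \cite{biehl}. The \emph{blanket} is $b=(s,a)$, and it is \emph{balanced} if $n_\psi=n_\lambda$. The two versions of the premise are as follows.

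\begin{con}[Sparse coupling]\label{con:flow}
The flows $f_\psi,f_s$ do not depend on $\lambda$, and the flows $f_a,f_\lambda$ do not depend on $\psi$. That is, $M_{\psi\lambda}$, $M_{s\lambda}$, $M_{a\psi}$ and $M_{\lambda\psi}$ vanish.
\end{con}

\begin{con}[Conditional independence]\label{con:fact}
Under $p^*$, the coordinates $\psi$ and $\lambda$ are independent given $(s,a)$. That is, $U_{\psi\lambda}=0$.
\end{con}

Let $k_1(M)$ be the largest value of $\min(n_\psi,n_\lambda)$ over admissible coordinates that obey Condition~\ref{con:flow}. Let $k_{12}(M)$ be the largest value over those that obey both conditions. The smallest balanced blankets then have $n-2k_1$ and $n-2k_{12}$ coordinates. Put
\begin{equation}\label{eq:gamma}
 \gamma_1=\frac1{\sqrt8}=0.3535\ldots,\qquad \gamma_{12}=1-\frac1{\sqrt2}=0.2928\ldots .
\end{equation}
Our main observations are these.
\begin{itemize}
\item Almost every system has $k_1\le\gamma_1n$ and $k_{12}\le\gamma_{12}n$ (Observation~\ref{obs:lower}).
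\item Every system has $k_1>\gamma_1n-3$ and $k_{12}>\gamma_{12}n-3$ (Observation~\ref{obs:exist}).
\item For almost every system of even dimension $n\ge8$, a blanket of this size obeying both conditions can be chosen so that it mediates a closed perception--action loop (Observation~\ref{obs:loop}).
\item There are systems with $n-2k_1\le2$ and $n-2k_{12}\ge(n-40)/18$ (Observation~\ref{obs:sparse}).
\item For almost every system, the flow equations of the Free Energy Lemma of \cite{friston2013} fail in all admissible coordinates that obey both conditions and have $n_\psi,n_\lambda\ge1$. So does the restriction on $R$ adopted in \cite{reply} (Observation~\ref{obs:fel}).
\end{itemize}

The closest work since \cite{biehl} keeps the coordinates fixed. In \cite{aguilera} the assumptions of the principle are found to hold only for special parameter values of weakly coupled linear systems. Conditions under which sparse coupling does produce conditional independence are discussed in \cite{reply,heins}. In \cite{wuyu} the dimension of a linear screening statistic is minimized for certain Gaussian networks, with the two sides given and without a constraint on the dynamics. We are not aware of an earlier bound on $k_1$ or $k_{12}$.

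Our methods have precedents in other fields. Condition~\ref{con:flow} is a pattern of zeros. An and \DJ okovi\'c \cite{an1,an2} use the cohomology of flag manifolds to show that certain patterns can always be reached by a unitary or orthogonal change of basis. The transfer from complex problems to real ones of twice the dimension is also described by Feh\'er and Matszangosz \cite{feher}. Over $\CC$, the problem for $k_1$ concerns subrepresentations of a general quiver representation. Our use of rank strata and Chern classes follows Schofield \cite{schofield} and Crawley-Boevey \cite{cb}. The main new work concerns $k_{12}$. Condition~\ref{con:fact} is not a pattern of zeros in $M$, and near the threshold the equations outnumber the unknowns. We remove this redundancy by means of the time-reversed process.

\section{Admissible Coordinates}\label{sec:coordinates}

Little is lost by allowing only linear changes of coordinates. If $y=g(x)$ is a smooth change and $y$ again has constant diffusion matrix, then $Dg\,\Gamma\,Dg^\top$ is constant. So $g$ is an isometry between two Euclidean metrics and hence affine.

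After one initial linear change we may assume $\Gamma=I$, and we do so from now on. Linear changes within each of the four groups affect none of the conditions considered in this paper. Up to such changes, admissible coordinates are the same as orthogonal decompositions
\[
 \RR^n=\Psi\oplus\cS\oplus\cA\oplus\Lambda .
\]
We write $\cB=\cS\oplus\cA$. By Lyapunov's theorem, Equation~\eqref{eq:MUR} is a diffeomorphism from the pairs $(U,R)$, with $U$ positive definite and $R$ antisymmetric, onto the stable matrices.

We will also need the drift $\hM=-(I-R)U$ of the time-reversed process. Direct multiplication gives
\begin{equation}\label{eq:reverse}
 M+\hM=-2U,\qquad U\hM=M^\top U,\qquad UM=\hM^\top U,\qquad \hM^\top\hM=M^\top M .
\end{equation}

\begin{obs}\label{obs:subspaces}
Two subspaces $\Psi,\Lambda$ are the external and internal subspaces of admissible coordinates obeying Condition~\ref{con:flow} if and only if
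\begin{equation}\label{eq:C1}
 (\Psi+M\Psi)\perp(\Lambda+M\Lambda).
\end{equation}
Such coordinates obey Condition~\ref{con:fact} if and only if
\begin{equation}\label{eq:C2}
 U\Psi\perp\Lambda .
\end{equation}
\end{obs}
\begin{proof}
Condition~\ref{con:flow} says that $M\Psi\subset\Psi\oplus\cS$ and $M\Lambda\subset\cA\oplus\Lambda$, which implies Equation~\eqref{eq:C1}. Conversely, take any subspace $P$ that contains $\Psi+M\Psi$ and is orthogonal to $\Lambda+M\Lambda$. Put $\cS=P\cap\Psi^\perp$ and $\cA=P^\perp\cap\Lambda^\perp$. The second statement restates $U_{\psi\lambda}=0$.
\end{proof}

Both relations pass to subspaces of $\Psi$ and $\Lambda$, so we can always arrange $n_\psi=n_\lambda$. Since Grassmannians are compact, the sets $\{k_1\ge k\}$ and $\{k_{12}\ge k\}$ are closed among the stable matrices.

The examples in \cite[Appendix A]{biehl} have $\Gamma=I$, and their drift commutes with the reflection $(\psi,s,a,\lambda)\mapsto(\lambda,a,s,\psi)$. The two eigenspaces of this reflection are invariant under $M$ and $U$, and so obey Equations~\eqref{eq:C1} and \eqref{eq:C2}. Each example is thus a pair of independent planar systems, and has $k_1=k_{12}=2$.

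Some blankets can be found in any system by elementary means. Let $\Psi$ be an $M$-invariant subspace, which exists in every even dimension. Then $\Lambda$ only has to be orthogonal to $\Psi$ and $M^\top\Psi$ for Condition~\ref{con:flow}, and also to $U\Psi$ for Condition~\ref{con:fact}. Up to rounding this gives $k_1\ge n/3$ and $k_{12}\ge n/4$. These blankets have $M_{s\psi}=0$, so the external coordinates influence nothing else. We will see that neither constant is optimal.

\section{Lower Bound on the Size of the Blanket}\label{sec:lower}

Let $n_\psi=n_\lambda=k$ and $m=n-2k$. The two conditions consist of $3k^2+km$ equations. The decomposition of $\RR^n$ provides $k^2+2km+n_sn_a$ unknowns. Comparing these numbers suggests that typically $k_{12}\le n/\sqrt{12}=0.2886\ldots n$. Observation~\ref{obs:exist} shows that this is false for large $n$. A valid bound requires a description of the solutions, which we give in Appendix~\ref{app:counts}.

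\begin{obs}\label{obs:lower}
Outside a closed set of measure zero in the stable matrices,
\[
 k_1(M)\le\gamma_1n\qquad\text{and}\qquad k_{12}(M)\le\gamma_{12}n .
\]
In particular, for almost every system a balanced blanket obeying both conditions has at least $(\sqrt2-1)n$ coordinates.
\end{obs}
\begin{proof}
All sets in this proof are semialgebraic. The orthogonal decompositions $\Psi\oplus\cB\oplus\Lambda$ with dimensions $(k,m,k)$ form a manifold of dimension $k^2+2km$. Fix one of them. Equation~\eqref{eq:C1} then reads
\begin{equation}\label{eq:C1blocks}
 M_{\lambda\psi}=0,\qquad M_{\psi\lambda}=0,\qquad M_{b\psi}^\top M_{b\lambda}=0 .
\end{equation}
By Lemma~\ref{lem:product}, the pairs of $m\times k$ matrices obeying the last equation form a set of dimension at most $2km-k^2+(2k-m)^2/4=km+m^2/4$. The five unconstrained blocks of $M$ have $2k^2+2km+m^2$ entries. Adding the three contributions,
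\[
 \dim\{k_1\ge k\}\le 3k^2+5km+\tfrac54m^2=n^2-2k^2+\tfrac14n^2 .
\]
This is less than $n^2$ when $k>\gamma_1n$.

Now impose Equation~\eqref{eq:C2} as well. By Lemma~\ref{lem:param}, the system is determined by the diagonal blocks of $U$ and $R$, which have $2k^2+m^2$ free entries, and by two pairs of the kind just counted. Hence
\[
 \dim\{k_{12}\ge k\}\le(k^2+2km)+(2k^2+m^2)+2\left(km+\tfrac14m^2\right)=n^2-k^2+\tfrac12m^2 .
\]
This is less than $n^2$ when $m<\sqrt2\,k$, that is, when $k>\gamma_{12}n$.
\end{proof}

\section{Attaining the Bound}\label{sec:exist}

A favourable dimension count does not imply that equations have solutions, even over $\CC$. Here we need real solutions for every system. They exist essentially as soon as Observation~\ref{obs:lower} allows.

\begin{obs}\label{obs:exist}
If $n$ is even, every system satisfies
\[
 k_1(M)\ge2\left\lfloor\frac{\gamma_1n}2\right\rfloor\qquad\text{and}\qquad k_{12}(M)\ge2\left\lfloor\frac{\gamma_{12}n}2\right\rfloor .
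\]
For every $n$, every system satisfies $k_1(M)>\gamma_1n-3$ and $k_{12}(M)>\gamma_{12}n-3$.
\end{obs}
\begin{proof}
For even $n$ we obtain the coordinates from a zero of a section of a real vector bundle. Appendix~\ref{app:real} shows that such a zero must exist if the analogous complex bundle, in half the dimension, has a section with one regular zero. We find regular zeros for Condition~\ref{con:flow} in Appendix~\ref{app:one} and for both conditions in Appendix~\ref{app:both}.

For odd $n$, apply the even case to $M\oplus(-1)$, whose ergodic density has precision $U\oplus1$. Intersecting the resulting $\Psi$ and $\Lambda$ with $\RR^n$ lowers each dimension by at most one and preserves Equations~\eqref{eq:C1} and \eqref{eq:C2}. Finally, $2\lfloor\gamma(n+1)/2\rfloor-1>\gamma n-3$ for $\gamma>0$.
\end{proof}

For example, almost every system with $n=200$ has exactly $k_1=70$ and $k_{12}=58$, and no such system has smaller values.

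Observations~\ref{obs:lower} and \ref{obs:exist} show how far the statement ``Condition~\ref{con:flow} does not imply Condition~\ref{con:fact}'' of \cite{biehl} can be freed from coordinates. Prescribe $n_\psi=n_\lambda=k$. If $\gamma_{12}n<k\le\gamma_1n-3$, then almost every system is a counterexample, in the strong sense that it has coordinates obeying Condition~\ref{con:flow} and all of them violate Condition~\ref{con:fact}. If $k\le\gamma_{12}n-3$, then no system is a counterexample in this sense.

One might suspect that the coordinates of Observation~\ref{obs:exist} work by disconnecting the two sides, as in Section~\ref{sec:coordinates}. Typically they need not.

\begin{obs}\label{obs:loop}
Let $n\ge8$ be even. Almost every system has admissible coordinates that obey both conditions, with $n_\psi=n_\lambda=2\lfloor\gamma_{12}n/2\rfloor$ and $|n_s-n_a|\le2$, in which
\begin{description}
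\item[(i)] the blocks $M_{s\psi}$, $M_{\lambda s}$, $M_{a\lambda}$, $M_{\psi a}$ of the loop $\psi\to s\to\lambda\to a\to\psi$ are all non-zero, and
\item[(ii)] $\psi$ and $\lambda$ are correlated under $p^*$.
\end{description}
\end{obs}
\begin{proof}
See Appendix~\ref{app:loop}.
\end{proof}

\section{Sparsely Coupled Systems}\label{sec:sparse}

Systems that obey Condition~\ref{con:flow} with a very small balanced blanket lie in the exceptional set of Observation~\ref{obs:lower}. For them one could still hope that a new choice of coordinates and a slightly larger blanket would secure Condition~\ref{con:fact}. This hope fails too.

\begin{obs}\label{obs:sparse}
For every even $n\ge4$ there is a system that obeys Condition~\ref{con:flow} with $n_s=n_a=1$ and $n_\psi=n_\lambda$, and for which
\[
 n-2k_{12}(M)\ge\frac{n-40}{18}.
\]
The inequality persists under all sufficiently small perturbations of $M$.
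\end{obs}
\begin{proof}
The example is given in Appendix~\ref{app:sparse}. It joins two generic subsystems through a single link. Every small blanket obeying Condition~\ref{con:flow} must nearly reproduce the cut between them, but the block of $U$ across that cut is invertible. Persistence follows because $\{k_{12}\ge k\}$ is closed.
\end{proof}

We do not claim that the constant $1/18$ is optimal.

\section{Consequences for the Free Energy Lemma}\label{sec:fel}

Since the premise of the principle can always be arranged, it is natural to ask whether its conclusion can be arranged as well. In the formulation of \cite{friston2013} analysed in \cite{biehl}, the flows of $\alpha=a$ and $\alpha=\lambda$ are written in two ways:
\begin{align}
 f_\alpha&=(\Gamma+R)_{\alpha\alpha}\nabla_\alpha\ln p^*(s,a,\lambda),\label{eq:partial}\\
 f_\alpha&=-(\Gamma+R)_{\alpha\alpha}\nabla_\alpha F(s,a,\lambda).\label{eq:fel}
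\end{align}
Here $F=-\ln p^*(s,a,\lambda)+\KL[q(\cdot|\lambda)\,\|\,p^*(\cdot|s,a,\lambda)]$, and $q(\psi|\lambda)$ is a density parameterized by $\lambda$ alone. Later works place restrictions on $R$. Item (i) below is the one in \cite[Equation (1.7) of the arXiv version]{reply}. Item (ii) is Condition 3 of \cite{biehl}, where it is traced to \cite{friston2019,parr}.

\begin{obs}\label{obs:fel}
For almost every system, each of the following fails in all admissible coordinates that obey Conditions~\ref{con:flow} and \ref{con:fact} and have $n_\psi,n_\lambda\ge1$:
\begin{description}
\item[(i)] the blocks $R_{\psi a}$, $R_{\psi\lambda}$, $R_{sa}$, $R_{s\lambda}$ all vanish;
\item[(ii)] the blocks $R_{\psi s}$, $R_{\psi a}$, $R_{\psi\lambda}$, $R_{s\lambda}$, $R_{a\lambda}$ all vanish;
\item[(iii)] Equations~\eqref{eq:partial} and \eqref{eq:fel} both hold, for $\alpha=a,\lambda$ and some $q(\psi|\lambda)$.
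\end{description}
\end{obs}
\begin{proof}
Almost every $R$ has simple eigenvalues and therefore finitely many invariant subspaces. For fixed orthogonal subspaces $P,Q\ne0$, the block $U_{QP}$ has maximal rank for almost every $U$. By Fubini's theorem, almost every system has the property that $U_{QP}$ has maximal rank for \emph{all} orthogonal $R$-invariant $P,Q\neq0$. We show that each item contradicts this.

In case (i), the subspaces $P=\Psi\oplus\cS$ and $Q=\cA\oplus\Lambda$ are $R$-invariant. By Condition~\ref{con:flow}, $U=-(I+R)^{-1}M$ maps $\Psi$ into $P$ and $\Lambda$ into $Q$. So both $U_{QP}$ and its transpose have a non-trivial kernel. In case (ii), $\Psi$ and $\Lambda$ are $R$-invariant and $U_{\lambda\psi}=0$.

It remains to show that (iii) implies (i). Write $\pi=(s,a,\lambda)$. For $\alpha=a,\lambda$, the equation $M_{\alpha\psi}=0$ gives
\begin{equation}\label{eq:Ralpha}
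 R_{\alpha\psi}=-(I+R)_{\alpha\pi}U_{\pi\psi}U_{\psi\psi}^{-1}.
\end{equation}
Substituting this into Equation~\eqref{eq:MUR} gives
\[
 f_\alpha=-(I+R)_{\alpha\pi}\left(U_{\pi\pi}-U_{\pi\psi}U_{\psi\psi}^{-1}U_{\psi\pi}\right)\pi=(I+R)_{\alpha\pi}\nabla_\pi\ln p^*(\pi).
\]
The gradient on the right takes all values. Equation~\eqref{eq:partial} therefore forces $R_{as}$, $R_{a\lambda}$ and $R_{\lambda s}$ to vanish. Next, $I+R_{aa}$ is invertible, so Equations~\eqref{eq:partial} and \eqref{eq:fel} imply that the divergence does not depend on $a$. Its Hessian in $a$ is $U_{a\psi}U_{\psi\psi}^{-1}U_{\psi a}$ whatever $q$ is. Thus $U_{a\psi}=0$, as found in \cite[Appendix C]{biehl}. Together with $U_{\lambda\psi}=0$ and Equation~\eqref{eq:Ralpha}, this shows that $R_{a\psi}$ and $R_{\lambda\psi}$ vanish. Hence (i) holds.
\end{proof}

\section{Interpretation}

In fixed coordinates, Conditions~\ref{con:flow} and \ref{con:fact} are special properties of a system. Once the coordinates may be chosen, the existence of a balanced blanket says nothing about a linear system unless that blanket contains less than about $41.4\%$ of the coordinates. Below this size it again singles out a set of measure zero. An account that identifies things by their Markov blankets must therefore, in this class of systems, either limit the size of the blanket or say which coordinates count. The coordinates we obtain may mix all of the original variables, and there can be physical reasons to reject them. Such reasons would be an assumption in addition to the two conditions.

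The freedom that makes blankets ubiquitous does not rescue the original Free Energy Lemma. By Observations~\ref{obs:loop} and \ref{obs:fel}, almost every system of even dimension $n\ge8$ contains a closed perception--action loop with an exact blanket, and no such loop in it obeys Equations~\eqref{eq:partial} and \eqref{eq:fel} together. This does not affect statements about the conditional mean of the internal coordinates that need no restriction on $R$, such as those on the synchronization map in \cite{dacosta}.

\section{Conclusions}

We studied stable linear systems with non-degenerate white noise in all admissible coordinates. For almost every system, the smallest balanced blanket has $(1-1/\sqrt2)n$ coordinates under sparse coupling alone and $(\sqrt2-1)n$ when conditional independence is also required, in both cases up to an additive error below $6$. No system needs more than this. The failure of sparse coupling to imply conditional independence thus survives every change of coordinates only for blankets below the second threshold. The failure of the original Free Energy Lemma survives at every size, for almost every system. We have not determined the thresholds for prescribed unequal values of $n_\psi$ and $n_\lambda$, and our existence proof gives no efficient way to find the coordinates.

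\appendix

\section{Dimension Counts for Observation~\ref{obs:lower}}\label{app:counts}

We use repeatedly that the $p\times q$ matrices of rank $r$ have codimension $(p-r)(q-r)$. We write $t_+=\max(t,0)$.

\begin{lem}\label{lem:product}
Over $\RR$ or $\CC$, let $\varphi$ be a fixed matrix of rank $\rho$. Let $A$ range over matrices with $p$ rows and $B$ over matrices with $q$ columns. The set of pairs with $A\varphi B=0$ has codimension at least $pq-\frac14(p+q-\rho)_+^2$.
\end{lem}
\begin{proof}
After changing bases and discarding entries that do not occur in the product, we may take $\varphi=I_\rho$. The solutions with $\rank B=r$ have codimension
\[
 (\rho-r)(q-r)+pr=pq-(q-r)(p-\rho+r).
\]
The two factors in the last product have sum $p+q-\rho$, and the first is non-negative.
\end{proof}

\begin{lem}\label{lem:param}
Fix an orthogonal decomposition $\RR^n=\Psi\oplus\cB\oplus\Lambda$. The systems obeying Equations~\eqref{eq:C1} and \eqref{eq:C2} correspond bijectively, through rational maps, to the following data: the three symmetric diagonal blocks of $U$, the three antisymmetric diagonal blocks of $R$, and the blocks $M_{b\psi},M_{b\lambda},\hM_{b\psi},\hM_{b\lambda}$. The data are subject only to
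\begin{equation}\label{eq:twopairs}
 M_{b\psi}^\top M_{b\lambda}=0,\qquad \hM_{b\psi}^\top\hM_{b\lambda}=0,
\end{equation}
and to positive definiteness of the matrix $U$ completed by
\begin{equation}\label{eq:Ufromdata}
 U_{\lambda\psi}=0,\qquad U_{b\psi}=-\tfrac12(M_{b\psi}+\hM_{b\psi}),\qquad U_{b\lambda}=-\tfrac12(M_{b\lambda}+\hM_{b\lambda}).
\end{equation}
\end{lem}
\begin{proof}
Take such a system. By Equations~\eqref{eq:reverse}, \eqref{eq:C2} and \eqref{eq:C1blocks}, the blocks $\hM_{\lambda\psi}$, $\hM_{\psi\lambda}$ and $(\hM^\top\hM)_{\psi\lambda}$ vanish. So Equations~\eqref{eq:twopairs} and \eqref{eq:Ufromdata} hold. Three blocks of Equation~\eqref{eq:MUR} read
\begin{equation}\label{eq:Rfromdata}
\begin{aligned}
 -M_{b\psi}&=R_{b\psi}U_{\psi\psi}+(I+R_{bb})U_{b\psi},\\
 -M_{b\lambda}&=R_{b\lambda}U_{\lambda\lambda}+(I+R_{bb})U_{b\lambda},\\
 0=-M_{\lambda\psi}&=R_{\lambda\psi}U_{\psi\psi}-R_{b\lambda}^\top U_{b\psi}.
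\end{aligned}
\end{equation}
They determine $R_{b\psi}$, $R_{b\lambda}$ and $R_{\lambda\psi}$, so the data determine the system.

Conversely, given data, define $U$ and $R$ by Equations~\eqref{eq:Ufromdata} and \eqref{eq:Rfromdata}. The resulting $M$ and $\hM$ have the prescribed blocks. They also satisfy $M_{\lambda\psi}=\hM_{\lambda\psi}=0$ and $\hM_{\psi\lambda}=-M_{\psi\lambda}$. By Equation~\eqref{eq:twopairs}, the $\psi\lambda$ block of $M^\top M=\hM^\top\hM$ becomes $M_{\psi\psi}^\top M_{\psi\lambda}=-\hM_{\psi\psi}^\top M_{\psi\lambda}$. This says $U_{\psi\psi}M_{\psi\lambda}=0$. Hence $M_{\psi\lambda}=0$, and Equation~\eqref{eq:C1blocks} holds.
\end{proof}

\section{From Complex to Real Solutions}\label{app:real}

A \emph{tower} is a projective manifold built from a point in finitely many stages. At each stage we pass to the Grassmann bundle $\Gr(r,V)$ of $r$-dimensional subspaces of a bundle $V$. Here $V$ is a direct sum of trivial bundles and of tautological sub- and quotient bundles from earlier stages. A bundle is \emph{standard} if it is topologically isomorphic to such a sum. The \emph{double} of a tower, or of a standard bundle, is obtained by making the same construction over $\RR$ with all ranks doubled. A zero of a section is \emph{regular} if the derivative there is surjective.

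The next lemma combines known arguments \cite{an1,cb,feher} in the form we need.

\begin{lem}\label{lem:double}
Let $\cE=\bigoplus_i\Hom(E_i,F_i)$, where the $E_i,F_i$ are holomorphic standard bundles on a tower, with doubles $E_i',F_i'$. Suppose that $\cE$ is generated by a finite-dimensional space of holomorphic sections, and that one of these sections has a regular zero. Then every continuous section of $\cE'=\bigoplus_i\Hom_\RR(E_i',F_i')$ over the doubled tower has a zero.
\end{lem}
\begin{proof}
All cohomology is rational. By the implicit function theorem, every section close to the given one has a zero. Since the sections generate $\cE$, almost all of them are transverse to the zero section, by Sard's theorem. Thus the top Chern class $c_{\rm top}(\cE)$ is Poincar\'e dual to a non-empty compact complex submanifold. Such a submanifold has positive K\"ahler volume, so $c_{\rm top}(\cE)\ne0$.

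Let $S$ and $Q$ denote tautological sub- and quotient bundles. The cohomology of a complex Grassmann bundle $\Gr(r,V)$ is generated over that of its base by the Chern classes of $S$ and $Q$, with defining relation $c(S)c(Q)=c(V)$. The cohomology of the real Grassmannian $\Gr(2r,\RR^{2l})$ is generated by the Pontryagin classes of $S$ and $Q$, with defining relation $p(S)p(Q)=1$; see, e.g., \cite{sadykov}. It therefore has the same presentation as that of $\Gr(r,\CC^l)$.

It follows stage by stage that $c_j\mapsto p_j$ defines a ring isomorphism $\delta$ from the cohomology of the tower to that of its double. Indeed, the map is well defined because $p(S)p(Q)=p(V')$ in the double. It is bijective because it takes a Leray--Hirsch basis \cite[Theorem 4D.1]{hatcher} to a Leray--Hirsch basis.

Since $E_i'$ and $F_i'$ have even rank, $\Hom_\RR(E_i',F_i')$ is orientable. By the splitting principle there is a pull-back, injective on rational cohomology, after which $E_i'$ and $F_i'$ are sums of oriented plane bundles. Call their Euler classes $t_j$ and $u_l$. For oriented plane bundles, viewed as complex line bundles, $L\otimes_\RR L'\cong(L\otimes_\CC L')\oplus(\bar L\otimes_\CC L')$. So the Euler class of $\Hom_\RR(E_i',F_i')$ is $\pm\prod_{j,l}(u_l^2-t_j^2)$.

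Now $p(E_i')=\prod_j(1+t_j^2)$ and $p(F_i')=\prod_l(1+u_l^2)$, while the top Chern class of $\Hom(E_i,F_i)$ is the product of the differences of Chern roots. Hence the Euler class of $\cE'$ is $\pm\delta(c_{\rm top}(\cE))\ne0$. A bundle with non-zero Euler class has no nowhere vanishing section.
\end{proof}

Two further remarks are used in both constructions below.

First, a linear map $G$ induces a map from a variable subspace $V$ of its domain to the quotient of its target by a variable subspace $Y$. These sections generate the corresponding $\Hom$ bundle, and they vanish where $GV\subset Y$. At such a zero, $G$ induces a map $G_{\rm sub}:V\to Y$ and a map $G_{\rm quot}$ between the two quotients. Both can be prescribed arbitrarily. Tangent vectors at $V$ and $Y$ are maps $\varphi_V,\varphi_Y$ from these subspaces to the quotients, and the derivative of the section is
\begin{equation}\label{eq:derivative}
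 G_{\rm quot}\,\varphi_V-\varphi_Y\,G_{\rm sub}.
\end{equation}

Second, let $L_\theta$ be linear maps into $\CC^c$ that depend polynomially on a vector $\theta$. Suppose that $\{(\varphi,\theta):L_\theta\varphi=0\}$ has codimension greater than $c-1$, and so at least $c$. Then for generic $\theta$ the kernel of $L_\theta$ has codimension at least $c$, and $L_\theta$ is surjective. We call this the \emph{counting principle}.

\section{Coordinates Obeying Condition~\ref{con:flow}}\label{app:one}

Let $n=2N$ and $h=\lfloor\gamma_1N\rfloor$, so that $N\ge\sqrt8\,h$. We may assume $h\ge1$. Write $N=2v+\epsilon$ with $\epsilon\in\{0,1\}$. The tower is
\[
 \Gr(h,\CC^N)\times\Gr(v,\CC^N)\times\Gr(N-h,\CC^N),
\]
with subspaces $V_1,V_2,V_3$ and quotients $W_1,W_2,W_3$. Four $N\times N$ matrices $G_1,\dots,G_4$ define a section of
\[
 \cE=\Hom(V_1,W_2)^{\oplus2}\oplus\Hom(V_2,W_3)^{\oplus2}.
\]

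In the double, take $G_1=G_3=I$, $G_2=M$ and $G_4=M^\top$. At a zero we have $V_1+MV_1\subset V_2$ and $V_2+M^\top V_2\subset V_3$. Then $\Psi=V_1$ and $\Lambda=V_3^\perp$ have dimension $2h$ and obey Equation~\eqref{eq:C1}. By Lemma~\ref{lem:double}, it suffices to find a regular zero over $\CC$.

By Equation~\eqref{eq:derivative}, the derivative at a zero is
\[
 (\varphi_1,\varphi,\varphi_3)\longmapsto\big((C_i\varphi_1-\varphi B_i)_{i=1,2},\ (A_i\varphi-\varphi_3C_i)_{i=3,4}\big),
\]
where $\varphi:V_2\to W_2$ and all coefficient maps can be chosen freely. Choose a surjection $(A_1\ A_2):W_2^{\oplus2}\to\CC^{h+\epsilon}$, and let $(C_1,C_2)$ map $W_1$ onto its kernel. Choose an injection $(B_3,B_4):\CC^{h-\epsilon}\to V_2^{\oplus2}$, and let $(C_3\ C_4):V_2^{\oplus2}\to V_3$ have its image as kernel. The dimensions match in both cases. After dividing out the contributions of $\varphi_1$ and $\varphi_3$, we see that the derivative is surjective if
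\[
 L\varphi=(A_1\varphi B_1+A_2\varphi B_2,\ A_3\varphi B_3+A_4\varphi B_4)
\]
is. The target of $L$ has dimension $(h+\epsilon)h+h(h-\epsilon)=2h^2$.

Matrices $\varphi$ of rank $\rho$ have codimension $(v-\rho)(v+\epsilon-\rho)=\frac14[(N-2\rho)^2-\epsilon^2]$. Apply Lemma~\ref{lem:product} twice to $\varphi\oplus\varphi$, which has rank $2\rho$. The solutions $(\varphi,A_i,B_i)$ of $L\varphi=0$ with $\rank\varphi=\rho$ then have codimension at least
\[
 2h^2+\tfrac14\left[(N-2\rho)^2-\epsilon^2-(2h+\epsilon-2\rho)_+^2-(2h-\epsilon-2\rho)_+^2\right].
\]
If $\rho>h$, the bracket is non-negative. If $\rho\le h$, it is at least $(N-2\rho)^2-8(h-\rho)^2-3\epsilon^2\ge-3$, because $N-2\rho\ge\sqrt8\,(h-\rho)$. The codimension thus always exceeds $2h^2-1$. By the counting principle, $L$ is surjective for generic $A_i,B_i$. Generic choices also have the maximal ranks required above. This proves $k_1\ge2h$.

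\section{Coordinates Obeying Both Conditions}\label{app:both}

\subsection*{A problem in phase space}

We use the graphs of the forward flow and of the reversed flow run backwards:
\begin{equation}\label{eq:graphs}
 G_1y=(y,My),\qquad G_2y=(y,-\hM y).
\end{equation}
Their images are complementary in $\RR^n\oplus\RR^n$, since $M+\hM=-2U$ is invertible.

\begin{lem}\label{lem:phase}
Let $\Psi,H,V_1,V_2$ be subspaces of $\RR^n$ with
\[
 \Psi\oplus\Psi\ \subset\ G_1V_1+G_2V_2\ \subset\ H\oplus H,
\]
and put $\Lambda=(UH)^\perp$. Then $U\Psi\perp\Lambda$, and
\begin{equation}\label{eq:sandwich}
 \Psi+M\Psi\subset UV_2\subset(\Lambda+M\Lambda)^\perp,\qquad
 \Psi+\hM\Psi\subset UV_1\subset(\Lambda+\hM\Lambda)^\perp .
\end{equation}
In particular, Equations~\eqref{eq:C1} and \eqref{eq:C2} hold.
\end{lem}
\begin{proof}
The first claim follows from $\Psi\subset H$. Given $\xi_1,\xi_2\in\Psi$, write $(\xi_1,\xi_2)=G_1y_1+G_2y_2$ with $y_i\in V_i$. By Equation~\eqref{eq:reverse},
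\[
 \xi_2-M\xi_1=2Uy_2,\qquad \xi_2+\hM\xi_1=-2Uy_1 .
\]
This gives the two left inclusions. Next, $V_2$ and $\hM V_2$ lie in $H$. So $\Lambda$ is orthogonal to $UV_2$ and to $U\hM V_2=M^\top UV_2$, which gives the first right inclusion. The second follows in the same way from $UMV_1=\hM^\top UV_1$.
\end{proof}

Let $n=2N$, $h=\lfloor\gamma_{12}N\rfloor$ and $d=N-2h$, so that
\begin{equation}\label{eq:dh}
 d^2\ge2h^2 .
\end{equation}
We may assume $h\ge1$. Write $N=v_1+v_2$ with $\epsilon=v_2-v_1\in\{0,1\}$. Build a tower by choosing in turn
\[
 \Psi\in\Gr(h,\CC^N),\qquad H/\Psi\in\Gr(d,\CC^N/\Psi),\qquad Y/\Psi^{\oplus2}\in\Gr\big(d,(H/\Psi)^{\oplus2}\big),\qquad V_i\in\Gr(v_i,\CC^N)
\]
for $i=1,2$. Thus $\Psi\oplus\Psi\subset Y\subset H\oplus H$ and $\dim Y=N$. The bundle $W=\CC^{2N}/Y$ is standard, being an extension of $(\CC^N/H)^{\oplus2}$ by $H^{\oplus2}/Y$. Any two linear maps $G_1,G_2:\CC^N\to\CC^{2N}$ define a section of
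\[
 \cE=\Hom(V_1,W)\oplus\Hom(V_2,W).
\]

In the double, take the maps of Equation~\eqref{eq:graphs}. At a zero, $G_1V_1+G_2V_2\subset Y$. Both sides have dimension $n$, so they are equal. Lemma~\ref{lem:phase} then gives subspaces $\Psi,\Lambda$ of dimension $2h$ as required. By Lemma~\ref{lem:double}, it again suffices to find a regular zero over $\CC$.

\subsection*{The derivative}

Write $\CC^N=\CC^h\oplus\CC^d\oplus\CC^h$, with vectors $(\xi,\eta,\zeta)$. Let $\Psi$ be the first summand and $H$ the sum of the first two. For a $d\times d$ matrix $D$, put
\[
 Y=\big\{\big((\xi_1,\eta,0),(\xi_2,D\eta,0)\big)\big\}.
\]
We use coordinates $(\xi_1,\xi_2,\eta)$ on $Y$ and $(\zeta_1,\zeta_2,\eta_2-D\eta_1)$ on $W$.

To obtain tangent vectors to the tower, replace $D$ by $D+tT$. Then move $\Psi$, $H$ and both components of $Y$ by the map $(\xi,\eta,\zeta)\mapsto(\xi,\eta+tK\xi,\zeta+tX\xi+tZ\eta)$. The velocity of $Y$ at $t=0$ is
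\begin{equation}\label{eq:phi}
 \varphi=\begin{pmatrix}X&0&Z\\0&X&ZD\\-DK&K&T\end{pmatrix}\in\Hom(Y,W),
\end{equation}
where $X,Z,K,T$ are arbitrary. Let $\mathcal H_D$ be the linear space of these $N\times N$ matrices.

By Equation~\eqref{eq:derivative}, the derivative at a zero is $(C_i\varphi_i-\varphi B_i)_{i=1,2}$, where $\varphi_i$ is the velocity of $V_i$. The maps $B_i:V_i\to Y$ and $C_i:\CC^N/V_i\to W$ can be chosen freely. Choose surjections $A_i:W\to\CC^{v_i}$ and let $C_i$ have image $\ker A_i$. The derivative is then surjective if
\begin{equation}\label{eq:L}
 L\varphi=(A_1\varphi B_1,\ A_2\varphi B_2)
\end{equation}
maps $\mathcal H_D$ onto its target, which has dimension $v_1^2+v_2^2$.

\subsection*{The rank estimate}

Among all square matrices, those with a kernel of dimension $\kappa$ have codimension $\kappa^2$. We need half of this codimension inside $\mathcal H_D$.

\begin{lem}\label{lem:rank}
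Assume Equation~\eqref{eq:dh}. For generic $D$ and every $\kappa$, the matrices in $\mathcal H_D$ with a kernel of dimension $\kappa$ have codimension at least $\kappa^2/2$ in $\mathcal H_D$.
\end{lem}
\begin{proof}
We first choose $D$. Let $Z_0$ be a $j\times d$ matrix and put $\tilde Z=\binom{Z_0}{Z_0D}$. Suppose $\rank Z_0=t$. Multiplication by $D$ induces a map from the row space of $Z_0$ to the quotient by that row space. This is an arbitrary $t\times(d-t)$ matrix, and $\rank\tilde Z=\alpha$ exactly when it has rank $\alpha-t$. Since $t\le\alpha$, the pairs $(Z_0,D)$ with these ranks have codimension
\[
 (j-t)(d-t)+(2t-\alpha)(d-\alpha)\ \ge\ \tfrac12(2j-\alpha)(d-\alpha).
\]
For generic fixed $D$, the right side therefore also bounds the codimension of $\{Z_0:\rank\tilde Z=\alpha\}$ from below. By transposition, the same holds for $d\times j$ matrices $K_0$ and the rank $\beta$ of $\tilde K=(-DK_0\ \ K_0)$. Fix $D$ so that these finitely many bounds hold for all $j\le h$.

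Matrices $X$ of rank $h-j$ have codimension $j^2$. For each of them, change bases so that $X=\diag(I_{h-j},0)$. Let $Z_0$ be the last $j$ rows of $Z$, and $K_0$ the last $j$ columns of $K$. Eliminating the two identity blocks in Equation~\eqref{eq:phi} leaves
\[
 \begin{pmatrix}0&\tilde Z\\ \tilde K&T'\end{pmatrix},
\]
a square matrix of size $2j+d$ whose kernel has the same dimension as that of $\varphi$. Here $T'$ is $T$ shifted by a function of the other entries, so it is still arbitrary. The rank of this matrix is $\alpha+\beta+\tau$, where $\tau$ is the rank of the map from $\ker\tilde Z$ to $\operatorname{coker}\tilde K$ induced by $T'$. Introduce the non-negative integers
\[
 u=2j-\alpha,\qquad u'=2j-\beta,\qquad z=d-\alpha-\tau,\qquad z'=d-\beta-\tau .
\]
Then $\kappa=u+z'=u'+z$. The set of $\varphi$ with given $(j,\alpha,\beta,\tau)$ has codimension $c$, where
\[
 2c\ge2j^2+u(z+\tau)+u'(z'+\tau)+2zz'.
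\]
Subtract $\kappa^2=(u+z')(u'+z)$ and use $z-u=z'-u'=d-2j-\tau$. This gives
\begin{align*}
 2c-\kappa^2&\ge2j^2+\tau(u+u')+zz'-uu'\\
 &=2j^2+(d-2j)(u+u')+(d-2j-\tau)^2 .
\end{align*}
If $d\ge2j$, every term is non-negative. If $d<2j$, then $u+u'\le4j$ and $\tau\ge0$ give
\[
 2c-\kappa^2\ge2j^2+4j(d-2j)+(d-2j)^2=d^2-2j^2 .
\]
This is non-negative by Equation~\eqref{eq:dh}.
\end{proof}

Fix $D$ as in the lemma, and let $\varphi$ have rank $N-\kappa$. By Lemma~\ref{lem:product}, the choices of $A_i,B_i$ for which Equation~\eqref{eq:L} vanishes have codimension at least
\[
 v_1^2+v_2^2-\tfrac14(\kappa-\epsilon)^2-\tfrac14(\kappa+\epsilon)^2=v_1^2+v_2^2-\tfrac12\kappa^2-\tfrac12\epsilon^2 .
\]
Adding the bound of Lemma~\ref{lem:rank}, the set of all solutions $(\varphi,A_i,B_i)$ has codimension at least $v_1^2+v_2^2-\frac12$. By the counting principle, $L$ is surjective for generic $A_i,B_i$. Generic $A_i$ are also surjective, as required. We have found a regular zero, which proves $k_{12}\ge2h$.

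\section{Couplings for Observation~\ref{obs:loop}}\label{app:loop}

We keep the numbers $h,d,v_1,v_2$ of Appendix~\ref{app:both}. Since $n\ge8$, we have $h\ge1$ and $d\ge2$, and so $v_i>h$. Consider all choices of orthogonal subspaces $\Psi,\Lambda\subset\RR^n$ of dimension $2h$, together with subspaces $\cS,\hat\cS$ of $\cB=(\Psi\oplus\Lambda)^\perp$ of dimensions $2(v_2-h)$ and $2(v_1-h)$. These choices form a connected manifold.

Let $\cZ$ consist of such a choice together with a system obeying Equations~\eqref{eq:C1} and \eqref{eq:C2}, for which $M_{b\psi}$ takes values in $\cS$ and $M_{b\lambda}$ in $\cA=\cB\cap\cS^\perp$, and likewise for $\hM$ with $\hat\cS$. These requirements make Equation~\eqref{eq:twopairs} automatic. By Lemma~\ref{lem:param}, $\cZ$ is an open subset of a vector bundle over the manifold of choices, with non-empty convex fibres. So it is a connected real analytic manifold, and it is semialgebraic. The projection from $\cZ$ to the stable matrices is surjective. Indeed, by Equation~\eqref{eq:sandwich} we can take $\cS=UV_2\cap\Psi^\perp$ and $\hat\cS=UV_1\cap\Psi^\perp$.

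Using Frobenius norms, define analytic functions on $\cZ$ by
\[
 g_1=\|M_{s\psi}\|^2\|M_{\lambda s}\|^2\|M_{a\lambda}\|^2\|M_{\psi a}\|^2,\qquad g_2=\|(U^{-1})_{\psi\lambda}\|^2 .
\]
Neither vanishes identically. To see this, choose unit vectors $e_\psi,e_s,e_a,e_\lambda$ in the four subspaces, and choose $\hat\cS$ to contain $e_s$ and be orthogonal to $e_a$. The system with
\[
 U=I+\tfrac12(e_se_a^\top+e_ae_s^\top),\qquad R=e_se_\psi^\top-e_\psi e_s^\top+e_ae_\lambda^\top-e_\lambda e_a^\top
\]
gives a point of $\cZ$. Its four loop blocks contain the entries $-1,\frac12,-1,\frac12$, so $g_1\ne0$ there. Next let $J$ be the adjacency matrix of the path $e_\psi,e_s,e_a,e_\lambda$, and take $R=0$ and $U=I-J/2$, as in \cite[Appendix D]{biehl}. This also gives a point of $\cZ$, and $U^{-1}=\sum_{l\ge0}(J/2)^l$ shows that $g_2\ne0$ there.

Since $\cZ$ is connected, the zero set of $g_1g_2$ has smaller dimension than $\cZ$. Write $\dim\cZ=n^2+e$. By Sard's theorem and surjectivity, the fibre of $\cZ$ over almost every $M$ is a non-empty manifold of dimension $e$. The fibre of the semialgebraic set $\{g_1g_2=0\}$ over almost every $M$ has dimension less than $e$, and is empty if $e=0$. So almost every fibre contains a point with $g_1g_2\ne0$. At this point $n_s-n_a=2(v_2-v_1)$ is $0$ or $2$, and all claims hold.

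\section{Example for Observation~\ref{obs:sparse}}\label{app:sparse}

\begin{lem}\label{lem:rigid}
Almost every real $N\times N$ matrix $M_0$ has the following property. If $T$ is symmetric and $\rank(M_0T-TM_0)\le\beta$, then $T$ has an eigenspace of codimension at most $4\beta+2$.
\end{lem}
\begin{proof}
Fix an integer $\beta\le N$ and the multiplicities $N_1\ge N_2\ge\dots$ of the eigenvalues of $T$. Put $e=\sum_{i<j}N_iN_j$. Such matrices $T$ form a set of dimension at most $e+N$. For each of them, the linear map $M_0\mapsto M_0T-TM_0$ has rank $2e$. Matrices of rank at most $\beta$ form a set of dimension at most $2N\beta$. So the matrices $M_0$ that admit such a $T$ form a set of dimension at most $N^2-e+N(2\beta+1)$. Since $2e\ge N(N-N_1)$, this is less than $N^2$ whenever $N-N_1>4\beta+2$.
\end{proof}

Let $n=2N$, let $\mathbf 1\in\RR^N$ be the vector of ones, and put
\[
 M=\begin{pmatrix}M_1&0\\ \mathbf 1\mathbf 1^\top&M_2\end{pmatrix}.
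\]
Take $\cS$ to be the line through $\mathbf 1$ in the first copy of $\RR^N$, and $\cA$ to be any line in the second. Let $\Psi$ and $\Lambda$ be their orthogonal complements within these copies. Then Condition~\ref{con:flow} holds with $n_s=n_a=1$.

Start with $M_1=-\diag(1,\dots,N)$ and $M_2=-\diag(N+1,\dots,2N)$. The covariance $\Sigma=U^{-1}$ solves $M\Sigma+\Sigma M^\top=-2I$, which gives
\[
 (\Sigma_{21})_{ij}=\frac1{j\,(N+i+j)} .
\]
This is a Cauchy matrix with rescaled columns, so it is invertible. Hence $U_{21}=-U_{22}\Sigma_{21}\Sigma_{11}^{-1}$ is invertible. Moreover,
\begin{equation}\label{eq:separated}
 x^\top M_1x>y^\top M_2y\qquad\text{for all unit vectors }x,y .
\end{equation}
These two properties and stability are preserved by small perturbations. Perturb $M_1$ and $M_2$ so that both also have the property in Lemma~\ref{lem:rigid}.

Suppose that $\Psi'\oplus\cS'\oplus\cA'\oplus\Lambda'$ obeys both conditions, with a balanced blanket of size $m$. Put $r=4m+10$, and assume for a contradiction that $N>2r+m$.

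Let $T$ be the orthogonal projection onto $\Psi'\oplus\cS'$. By Condition~\ref{con:flow}, $MT-TM$ vanishes on $\Psi'\oplus\Lambda'$ and so has rank at most $m$. Deleting the block $\mathbf 1\mathbf 1^\top$ from $M$ changes this rank by at most two. Therefore each matrix $M_iT_{ij}-T_{ij}M_j$ has rank at most $m+2$. By Lemma~\ref{lem:rigid}, $T_{ii}$ has an eigenspace $F_i\subset\RR^N$ of codimension at most $r$. Call its eigenvalue $c_i$.

From $T^2=T$ we get $T_{21}^\top T_{21}x=(c_1-c_1^2)x$ for $x\in F_1$. Since $N>r+m+2$, some unit vector $x\in F_1$ satisfies $M_2T_{21}x=T_{21}M_1x$. For $y=T_{21}x$ we then have
\[
 |y|^2=c_1-c_1^2,\qquad y^\top M_2y=|y|^2\,x^\top M_1x .
\]
By Equation~\eqref{eq:separated}, $y=0$. So $c_1\in\{0,1\}$, and $T_{21}$ vanishes on $F_1$. Thus $F_1$ lies in one of the two eigenspaces $\Psi'\oplus\cS'$ and $\cA'\oplus\Lambda'$ of $T$. The same argument applies to $F_2$.

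If $F_1$ and $F_2$ lie in the same eigenspace, then $2N-2r\le N+m/2$, contrary to our assumption. Otherwise, one of them contains a subspace of $\Psi'$ and the other a subspace of $\Lambda'$, with total dimension at least $2N-2r-m>N$. By Condition~\ref{con:fact}, these two subspaces are orthogonal for the pairing $U_{21}$. This is impossible, because $U_{21}$ is an invertible $N\times N$ matrix. We conclude that $N\le2r+m=9m+20$, that is, $m\ge(n-40)/18$.

\end{document}
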